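# Risk-Sensitive Optimal Stationary Policies from Every Initial State under a Multiplicative Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run risk-averse average cost for Markov control processes with Borel state space and nonnegative, possibly unbounded cost. Besides compactness and continuity in the action, we assume a weighted multiplicative form of Doeblin's condition, uniformly over policies. This condition involves no irreducibility, communication or minorization, and it holds for every risk factor in every compact strong Feller model with bounded cost. We prove that the optimal cost takes finitely many values, that a finite triangular system of dynamic programming inequalities has a real-valued solution, and that one deterministic stationary policy is optimal from every initial state. The relative entropy game has a value equal to the optimal cost, and the normalized discounted and finite-horizon values converge to it. Examples show that both the existence statement and the game identity can fail under the near-monotonicity hypotheses of Hernández-Hernández and Marcus.

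**Key Words.** Risk-sensitive control, Multichain models, Doeblin condition, Dynamic games, Optimal stationary policies.

**AMS Classification.** 90C40 (93E20, 60J05).

## 1. Introduction

This paper asks when a risk-averse controller has a stationary policy that is optimal from every initial state, if nothing is assumed about communication between states. Hernández-Hernández and Marcus [HM] treated denumerable models with near-monotone cost through a dynamic game in which an opponent changes the transition law and pays relative entropy. They obtained a dynamic programming inequality (DPI) and a stationary policy that is optimal on the set $H$ where its solution is finite. They also showed that the upper value of the average cost game is at most the optimal risk-sensitive cost. Their results do not say what happens outside $H$, or whether the two values agree.

The later existence results we know for infinite state spaces concern the case of a constant optimal cost, or a subset on which it is constant. They use irreducibility [BM], [C], [BP], [CW], mixing or minorization [DS1], [DS2], or a bound on the relative discounted values [J]; the subset $H$ reappears in [CS]. See [BB] for a survey. Nonconstant optimal costs are understood for *finite* state spaces, where [CH1] characterizes the value, [CH2] proves convergence of the discounted approximations, and [AC] obtains an optimal stationary policy.

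We obtain these three conclusions on Borel spaces with unbounded costs, and identify the value of the game (Theorem 4.1). Beyond compactness and continuity in the action, the only hypothesis is Assumption A.2, which says that no policy can keep the exponentially weighted mass in a set of small measure. The single set $H$ is replaced by finitely many layers that cover the state space.

In particular, every compact strong Feller model with bounded cost has a stationary policy optimal from all states, for every risk factor. The risk-neutral analogue is false even for finite state spaces [B]. Assumption A.2 replaces the near-monotonicity of [HM] and is not implied by it. Some such change is necessary, as Examples 4.3 and 4.4 show.

For a single kernel, conditions like A.2 are known criteria for quasi-compactness [W], [He]. Triangular decompositions of finite-state multiplicative decision problems go back to [S], [RW], [Z], and Lemma 3.2 is in the spirit of the nonlinear Krein–Rutman theorem [N]. Here the kernels may be singular and need not be continuous in the state, so we work with monotone limits only. The key step is Lemma 3.3, which turns a finite-horizon estimate outside a small set into exponential growth under every policy.

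Section 2 presents the model. Section 3 studies the game and its dynamic programming operator. Section 4 contains the main theorem and the examples.

## 2. Preliminaries

**The Control Model.** The state space $S$ and the action space $A$ are Borel spaces. The admissible actions at $x$ form a nonempty set $A(x)$, and $\mathbf K=\{(x,a):a\in A(x)\}$ is Borel. The transition law $\pi$ is a stochastic kernel on $S$ given $\mathbf K$, and the cost $c:\mathbf K\to[0,\infty)$ is Borel. All sets and functions below are Borel, and $\|\cdot\|$ is the supremum norm.

**Assumption A.1.** For each $x\in S$:

(i) $A(x)$ is compact and $c(x,\cdot)$ is lower semicontinuous (l.s.c.).

(ii) $\pi(B|x,\cdot)$ is continuous for every $B\subset S$.

A policy $\delta$ may be randomized and history dependent. We write $\mathbf F$ for the set of functions $f$ with $f(x)\in A(x)$, and identify them with the stationary policies. Put $C_n=\sum_{t<n}c(x_t,a_t)$. For a risk factor $\gamma>0$, define

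$$J(x,\delta)=\limsup_{n\to\infty}\frac{\gamma}{n}\log E_x^\delta e^{C_n/\gamma},\qquad J(x)=\inf_\delta J(x,\delta),\qquad \rho^*=\inf_xJ(x).$$

Replacing $c$ by $c/\gamma$, we take $\gamma=1$.

**Assumption A.2.** There are a function $V:S\to[1,\infty)$, a finite measure $\nu$ on $S$, an integer $m\ge1$, and positive constants $M,\eta,\kappa$ with $\kappa<e^{m\rho^*}$, such that:

(a) $e^{c(x,a)}\int V(y)\,\pi(dy|x,a)\le MV(x)$ on $\mathbf K$.

(b) For every $x$ and every nonrandomized Markov policy $\delta$,

$$\nu(B)<\eta\quad\Longrightarrow\quad E_x^\delta\big[e^{C_m}V(x_m)1_B(x_m)\big]\le\kappa V(x).$$

**Remark 2.1.** Since $\rho^*\ge0$, any $\kappa<1$ is allowed. With $c=0$ and $V=1$, part (b) is Doeblin's classical hypothesis [D, Chapter V], which permits several ergodic classes, periodicity and transient states.

We end the section with three sufficient conditions for A.2, each giving $\kappa<1$.

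1. *Compact strong Feller models, every $\gamma$.* Suppose that $\mathbf K$ is compact, $c$ is bounded, and $\pi(B|\cdot)$ is continuous on $\mathbf K$ for every $B$. Take $V=1$, $m=1$ and $\nu=\sum_i2^{-i}\pi(\cdot|k_i)$, with $\{k_i\}$ dense in $\mathbf K$. If $\nu(B_j)<2^{-j}$, the sets $\bigcup_{i\ge j}B_i$ decrease to a $\nu$-null set, which by continuity is null for every $\pi(\cdot|k)$. Dini's theorem gives $\sup_k\pi(B_j|k)\to0$. Hence (b) holds for small $\eta$.

2. *Doeblin models, large $\gamma$.* Suppose that $c$ is bounded and $P_x^\delta(x_m\in B)\le\theta<1$ for all $x,\delta$ whenever $\nu(B)<\eta$. Then A.2 holds with $V=1$ if $\theta e^{m\|c\|/\gamma}<1$.

3. *A drift condition.* Suppose that $e^{c(x,a)}\int V\,d\pi(\cdot|x,a)\le\theta V(x)$ for $x$ outside a set $G$, where $0<\theta<1$. Suppose also that the measures $e^{c(x,a)}V(y)\pi(dy|x,a)$, $x\in G$, have bounded mass and are uniformly absolutely continuous with respect to a finite measure $\nu$. Then A.2 holds with $m=1$ and $\kappa=\theta$.

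For an instance of the third condition, consider $x_{t+1}=F(x_t,a_t)+w_t$ in $\mathbb R^d$, with $F$ continuous in $a$ and

$$|F(x,a)|\le\alpha|x|+b,\quad \alpha<1,\qquad c(x,a)\le b(1+|x|).$$

Let the $w_t$ be i.i.d. with a density $\varphi$ having all exponential moments. Take $V(x)=e^{L|x|}$ with $L(1-\alpha)>b/\gamma$, a large ball $G$, and a Gaussian $\nu$. Uniform absolute continuity holds because $z\mapsto V\varphi(\cdot-z)$ is continuous into $L^1$. Thus A.2 holds for every $\gamma$. If the noise is bounded, such a system may have several closed classes.

## 3. Stochastic Dynamic Games

Let $I(\mu\|\mu')$ denote relative entropy. In the game of [HM], Player 1 chooses $a_t$ according to a policy $\delta$. Player 2 sees the history and $a_t$, and chooses the law $\xi_t$ of $x_{t+1}$. With $I_t=I(\xi_t\|\pi(\cdot|x_t,a_t))$, Player 1 pays $c(x_t,a_t)-I_t$.

Given the initial state $x$, we call $\xi=\{\xi_t\}$ *admissible* against $\delta$ if $\sup_n n^{-1}E_x^{\delta,\xi}\sum_{t<n}I_t<\infty$. This is the condition of [HM], imposed here only at the initial state under consideration. For admissible $\xi$ put

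$$G_n(x,\delta,\xi)=E_x^{\delta,\xi}\sum_{t<n}[c(x_t,a_t)-I_t],\qquad \Lambda(x,\delta,\xi)=\limsup_{n\to\infty}\frac{G_n(x,\delta,\xi)}n,$$

and, for $\beta\in(0,1)$,

$$V_\beta(x,\delta,\xi)=E_x^{\delta,\xi}\sum_{t\ge0}\beta^t[c(x_t,a_t)-I_t]=(1-\beta)\sum_{n\ge1}\beta^{n-1}G_n(x,\delta,\xi).\tag{3.1}$$

The upper values $\Lambda^*(x)$ and $V_\beta(x)$ are obtained by taking the supremum over admissible $\xi$ and then the infimum over $\delta$.

The next theorem supplies the bounds for both players. Part (a) is essentially Theorem 3.1(a) of [HM]; see also [J].

**Theorem 3.1.**

(a) *For $f\in\mathbf F$ and admissible $\xi$, we have $G_n(x,f,\xi)\le\log E_x^fe^{C_n}$.*

(b) *Let $u\ge0$ be bounded, and let $r,k>0$ satisfy*

$$e^{c(y,a)\wedge k}\int u\,d\pi(\cdot|y,a)\ge r\,u(y)\qquad\text{on }\mathbf K.\tag{3.2}$$

*Suppose $u(x)>0$, and put $b=\log(\|u\|/u(x))$. Then Player 2 has a stationary strategy $\xi$, admissible against every $\delta$, such that for all $\delta$ and $n$,*

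$$\log E_x^\delta e^{C_n}\ge n\log r-b,\qquad G_n(x,\delta,\xi)\ge n\log r-b.$$

*Proof.* By the chain rule, $E_x^{f,\xi}\sum_{t<n}I_t$ is the relative entropy of the law of $(x_0,\dots,x_n)$ under $(f,\xi)$ with respect to its law under $f$. Thus (a) follows from Lemma A.1.

Iterating (3.2) gives $E_x^\delta[e^{C_n}u(x_n)]\ge r^nu(x)$, which implies the first inequality in (b). Where $u(y)>0$, define

$$\xi(dz|y,a)=\frac{u(z)\,\pi(dz|y,a)}{\int u\,d\pi(\cdot|y,a)},$$

and put $\xi=\pi$ elsewhere. Started at $x$, the process stays in $\{u>0\}$. On this set let $g=\log u$. By (3.2),

$$0\le I(\xi\|\pi)=\int g\,d\xi-\log\int u\,d\pi\le\int g\,d\xi-g(y)+c(y,a)\wedge k-\log r .$$

Since $g$ is bounded above, induction on $t$ shows that $g(x_t)$ is integrable. Summing gives

$$E_x^{\delta,\xi}\sum_{t<n}I_t\le b-n\log r+E_x^{\delta,\xi}\sum_{t<n}c(x_t,a_t)\wedge k .$$

This proves admissibility and the second inequality. □

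**Submodels.** From now on A.1 and A.2 are in force. Define

$$Q(dy|x,a)=e^{c(x,a)}\frac{V(y)}{V(x)}\,\pi(dy|x,a),\qquad r_0=\kappa^{1/m}.$$

A *submodel* $\mathcal M=(D,A',q)$ consists of:

- a set $D\subset S$;
- nonempty compact sets $A'(x)\subset A(x)$, $x\in D$, with Borel graph;
- a kernel $q\le Q$ on $D$ such that $a\mapsto\int u\,dq(\cdot|x,a)$ is l.s.c. for every $u:D\to[0,\infty]$.

By A.1, $(S,A,Q)$ is a submodel. The operator and the growth rate of $\mathcal M$ are

$$Tu(x)=\min_{a\in A'(x)}\int_Du(y)\,q(dy|x,a),\qquad R(\mathcal M)=\lim_{n\to\infty}\|T^n1\|^{1/n}.$$

The limit exists by submultiplicativity, and we set $R=0$ if $D$ is empty. The selection and limit properties of $T$ that we use are collected in Lemma A.2. For $P\subset D$, the submodel $\mathcal M|P$ is obtained by discarding the mass that leaves $P$. Clearly $R(\mathcal M|P)\le R(\mathcal M)$.

For a selector $g$ of $A'$, write $q_g$ for the kernel $q(\cdot|x,g(x))$. Assumption A.2 gives, in every submodel,

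$$q_g1\le M,\qquad q_{g_1}\cdots q_{g_m}1_B\le\kappa\quad\text{if }\nu(B)<\eta.\tag{3.3}$$

Given $r>r_0$, we may replace $q,M,\kappa$ by $q/r,M/r,\kappa/r^m$. We refer to this as *normalizing* to $r=1$; it makes $\kappa<1$.

An *$r$-subsolution* is a bounded function $v\ge0$ with $Tv\ge rv$. The iterates

$$v^0=1,\qquad v^{j+1}=\min(1,Tv^j/r)\tag{3.4}$$

decrease to a function satisfying $v=\min(1,Tv/r)$. It dominates every $r$-subsolution bounded by $1$, and we call it the *maximal* $r$-subsolution.

**Lemma 3.2.** *Let $r>r_0$. A nonzero $r$-subsolution exists if and only if $R(\mathcal M)\ge r$. Every nonzero $r$-subsolution $v$ satisfies $\nu(v>0)\ge\eta$.*

*Proof.* Normalize to $r=1$. If $v$ is a nonzero subsolution, then $v\le\|v\|T^n1$ for all $n$, so $R(\mathcal M)\ge1$. If also $\nu(v>0)<\eta$, then (3.3) gives $v\le T^mv\le\kappa\|v\|$, which is impossible.

Suppose there is no nonzero subsolution, so that $v^j\downarrow0$. Choose $\varepsilon>0$ with $\theta:=\kappa+\varepsilon M^m<1$, and then $j$ with $\nu(v^j>\varepsilon)<\eta$. For $n=j+m$, (3.3) gives $v^n\le T^mv^j\le\theta$.

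Fix $N\ge n$ and let $b=\max_{N-n\le s\le N}\|T^s1\|$. Induction using (3.4) gives $T^{N-n+i}1\le bv^i$ for $0\le i\le n$. Hence $\|T^N1\|\le\theta b$. Since $\theta<1$, it follows that

$$\|T^N1\|\le\theta\max_{N-n\le s<N}\|T^s1\|.$$

Therefore $R(\mathcal M)\le\theta^{1/n}<1$. □

**Lemma 3.3.** *Let $r>r_0$ and $L=3/(1-\kappa r^{-m})$. Suppose that, for some positive multiple $n$ of $m$, the set $G=\{T^n1\ge Lr^n\}$ satisfies*

$$\nu(D\setminus G)<\eta\le\nu(D).$$

*Then $R(\mathcal M)>r$.*

*Proof.* Normalize to $r=1$ and write $n=\ell m$. The set $G$ is nonempty. Fix $x\in G$ and any sequence of selectors $g_0,g_1,\dots$. Let $\mu_j$ be the measure $q_{g_0}\cdots q_{g_{jm-1}}(x,\cdot)$, with $\mu_0$ the unit mass at $x$.

We claim that if $\alpha:=\mu_j(G)>0$, then $\mu_{j+i}(G)\ge2\alpha$ for some $1\le i\le\ell$. Let $\lambda_0$ be the restriction of $\mu_j$ to $G$, and let $\lambda_i\le\mu_{j+i}$ be its image under the next $im$ kernels. By (3.3),

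$$\lambda_{i+1}(D)\le\lambda_{i+1}(G)+\kappa\lambda_i(D).$$

If the claim failed, induction would give $\lambda_\ell(D)\le2\alpha/(1-\kappa)$. But

$$\lambda_\ell(D)\ge\int T^n1\,d\lambda_0\ge L\alpha=\frac{3\alpha}{1-\kappa}.$$

This proves the claim.

Thus the mass of $G$ doubles repeatedly, at intervals of at most $n$ steps. Hence

$$\limsup_{t\to\infty}\big(q_{g_0}\cdots q_{g_{t-1}}1(x)\big)^{1/t}\ge2^{1/n}.$$

Now fix $N$, choose selectors with $q_{g_0}\cdots q_{g_{N-1}}1=T^N1$, and repeat them periodically. For this sequence the left side is at most $\|T^N1\|^{1/N}$. Letting $N\to\infty$ gives $R(\mathcal M)\ge2^{1/n}$. □

For submodels $\mathcal M_k=(D,A_k,q_k)$, we write $\mathcal M_k\uparrow\mathcal M$ if $A_k(x)$ decreases to $A'(x)$ for every $x$, and $q_k$ increases setwise to $q$.

**Lemma 3.4.** *If $\mathcal M_k\uparrow\mathcal M$ and $R(\mathcal M)>r>r_0$, then $R(\mathcal M_k)>r$ for large $k$.*

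*Proof.* Put $R=R(\mathcal M)$. By Lemma 3.2 there is an $R$-subsolution $v\le1$ such that $P=\{v>0\}$ has $\nu(P)\ge\eta$. Let $T_P$ and $T_{k,P}$ be the operators of $\mathcal M|P$ and $\mathcal M_k|P$.

Since $T_P^n1\ge R^nv$, there is a multiple $n$ of $m$ with

$$\nu\{x\in P:T_P^n1(x)\le Lr^n\}<\eta.$$

By Lemma A.2, $T_{k,P}^n1\uparrow T_P^n1$. The same strict inequality therefore holds with $T_{k,P}$ in place of $T_P$ for large $k$. Lemma 3.3 gives $R(\mathcal M_k)\ge R(\mathcal M_k|P)>r$. □

The next lemma shows that Player 1 can keep the process in the set where all subsolutions vanish, and that doing so costs no more than $r$.

**Lemma 3.5.** *Let $r>r_0$ and $(D,A',q_k)\uparrow(D,A',q)$. Let $v_k$ be the maximal $r$-subsolution of $(D,A',q_k)$, and put*

$$Z=\{x\in D:v_k(x)=0\text{ for all }k\},\qquad A_Z(x)=\{a\in A'(x):q(D\setminus Z|x,a)=0\}.$$

*Then $A_Z(x)\neq\emptyset$ for $x\in Z$, and $R(Z,A_Z,q)\le r$.*

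*Proof.* By maximality, $v_k$ increases with $k$. For $x\in Z$ let

$$A_k(x)=\Big\{a\in A'(x):\int v_k\,dq_k(\cdot|x,a)\le 1/k\Big\}.$$

These sets are compact and decreasing. They are nonempty because, by the equation for $v_k$, the minimum of the integral is $0$ wherever $v_k(x)=0$. The integrals increase with $k$, so the intersection of the sets $A_k(x)$ is $A_Z(x)$. This proves the first assertion. It also shows that $(Z,A_k,q_k)\uparrow(Z,A_Z,q)$, with the kernels restricted to $Z$.

Suppose $R(Z,A_Z,q)>r$. By Lemmas 3.4 and 3.2, some $(Z,A_k,q_k)$ has a nonzero $r$-subsolution $v\le1$. Extend $v$ by zero and put $u=v+rk\,v_k$. We check that $\int u\,dq_k(\cdot|x,a)\ge ru(x)$ for every $x\in D$ and $a\in A'(x)$.

- If $x\notin Z$, then $u(x)=rk\,v_k(x)$, and the inequality follows from that for $v_k$.
- If $x\in Z$ and $a\in A_k(x)$, then $u(x)=v(x)$, and it follows from that for $v$.
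- If $x\in Z$ and $a\notin A_k(x)$, the integral is at least $r\ge rv(x)=ru(x)$.

Maximality gives $u/\|u\|\le v_k$. Hence $v=0$ on $Z$, a contradiction. □

An *$r$-stratification* of $\mathcal M$ consists of a finite ordered partition $H_1,\dots,H_l$ of $D$ and a function $w:D\to(0,\infty)$ with the following property. For each $x\in H_i$ there is $a\in A'(x)$ such that

$$q(H_{i+1}\cup\dots\cup H_l|x,a)=0,\qquad\int_{H_i}w\,dq(\cdot|x,a)\le rw(x).\tag{3.5}$$

By Lemma A.2, such actions can be chosen measurably.

**Lemma 3.6.** *If $r>r_0$ and $R(\mathcal M)\le r$, then $\mathcal M$ has an $r$-stratification.*

*Proof.* Normalize to $r=1$. Suppose first that $R(\mathcal M)<1$. Choose $N$ with $\|T^N1\|<1$, and repeat periodically selectors that attain $T^N1$. Then $\sum_t\|q_{g_0}\cdots q_{g_{t-1}}1\|$ is finite, and it bounds the increasing sequence $u_0=0$, $u_{j+1}=1+Tu_j$. The limit satisfies $w=1+Tw$ and gives a stratification with one layer.

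In general we use induction on $\lfloor\nu(D)/\eta\rfloor$. If $\nu(D)<\eta$, Lemma 3.2 gives $R(\mathcal M)<1$. It remains to treat $R(\mathcal M)=1$, in which case $\nu(D)\ge\eta$.

The maximal subsolution $v$ is then nonzero. The sequence $T^nv$ increases to a function $w:D\to[0,\infty]$, and $Tw=w$ by Lemma A.2. Put $Z=\{v=0\}$. By Lemma 3.5 with $q_k=q$, there is a selector under which no mass leaves $Z$, so $w=0$ on $Z$. Since $w\ge v$, the sets

$$Z,\qquad H=\{0<w<\infty\},\qquad E=\{w=\infty\}$$

partition $D$.

By Lemma 3.2, $\nu(Z)\le\nu(D)-\eta$. We also have $\nu(E)\le\nu(D)-\eta$. Otherwise $\nu(D\setminus E)<\eta$, and because $T^n1\ge T^nv\uparrow\infty$ on $E$, Lemma 3.3 would give $R(\mathcal M)>1$.

The submodel $(Z,A_Z,q)$ has growth rate at most $1$ by Lemma 3.5, and so does $\mathcal M|E$. By induction both have stratifications. List the layers of $Z$ first, then $H$ with the function $w$, and finally the layers of $E$.

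On $Z$, the actions in $A_Z$ send no mass to $H\cup E$. On $H$, an action attaining $Tw=w<\infty$ sends no mass to $E$ and satisfies (3.5). On $E$, condition (3.5) does not restrict the mass sent to $Z\cup H$. We have therefore obtained a stratification of $\mathcal M$. □

The function $w$ need not be bounded away from zero, so (3.5) does not by itself bound the cost. The last lemma of this section provides the verification.

**Lemma 3.7.** *Let $r>r_0$ and $f\in\mathbf F$. Let $H_1,\dots,H_l$ be disjoint sets such that $Q_f(x,\cdot)$ is concentrated on $H_1\cup\dots\cup H_i$ for $x\in H_i$. Let $p_i$ be the restriction of $Q_f$ to $H_i$. Suppose that, for each $i$, either $\nu(H_i)<\eta$, or $p_iw\le rw$ for some $w:H_i\to(0,\infty)$. Then there is a constant $C$ such that*

$$E_x^fe^{C_n}\le C\,V(x)\,n^{l-1}r^n,\qquad x\in H_1\cup\dots\cup H_l,\quad n\ge1.$$

*Proof.* Since $E_x^fe^{C_n}\le V(x)Q_f^n1(x)$, it suffices to bound $Q_f^n1$. Normalize to $r=1$. We first show that the powers of $P=p_i^m$ are bounded. If $\nu(H_i)<\eta$, this follows from (3.3).

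Otherwise choose $\varepsilon\in(0,1)$ so that $B=\{w<\varepsilon\}\cup\{w>1/\varepsilon\}$ has $\nu(B)<\eta$. For $x\in H_i\setminus B$,

$$P^{j+1}1(x)\le\varepsilon^{-1}P^{j+1}w(x)+P^j(P1_B)(x)\le\varepsilon^{-2}+\kappa P^j1(x).$$

Thus $P^j1\le b:=\varepsilon^{-2}/(1-\kappa)$ outside $B$. Splitting according to the first step now gives

$$\|P^{j+1}1\|\le M^mb+\kappa\|P^j1\|.$$

Hence $\sup_n\|p_i^n1\|<\infty$.

A path changes layer at most $l-1$ times. Expand $Q_f^n1$ according to the layers visited and the times of change. There are $O(n^{l-1})$ terms, and they are uniformly bounded. □

## 4. Risk-Sensitive Optimal Controls

We can now prove the main result.

**Theorem 4.1.** *Suppose that Assumptions A.1 and A.2 hold.*

(a) *The function $J$ takes at most $\nu(S)/\eta$ values. There are a finite Borel partition $H_1,\dots,H_l$ of $S$, numbers $\rho_1\le\dots\le\rho_l$, and a Borel function $W:S\to\mathbb R$ with the following properties. For $x\in H_i$ we have $J(x)=\rho_i$, the set*

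$$A_i(x)=\{a\in A(x):\pi(H_1\cup\dots\cup H_i|x,a)=1\}$$

*is nonempty, and*

$$e^{\rho_i+W(x)}\ge\min_{a\in A_i(x)}\Big\{e^{c(x,a)}\int_{H_i}e^{W(y)}\pi(dy|x,a)\Big\}.\tag{4.1}$$

(b) *There is $f^*\in\mathbf F$ attaining the minimum in (4.1) at every state. Every such policy is optimal from every initial state, and for some constant $C$,*

$$\log E_x^{f^*}e^{C_n}\le nJ(x)+(l-1)\log n+\log V(x)+C,\qquad x\in S,\ n\ge1.\tag{4.2}$$

(c) *For every $x\in S$,*

$$\lim_{n\to\infty}\frac1n\inf_\delta\log E_x^\delta e^{C_n}=\lim_{\beta\uparrow1}(1-\beta)V_\beta(x)=\Lambda^*(x)=J(x).$$

*The average cost game has value $J(x)$. The policy $f^*$ is optimal for Player 1, and for each $x$ and $\varepsilon>0$ Player 2 has a stationary $\varepsilon$-optimal strategy that is admissible against every policy.*

*Proof.* Introduce the truncated kernels

$$Q_k(dy|x,a)=1_{\{V(x)\le k\}}\,e^{c(x,a)\wedge k}\,\frac{V(y)}{V(x)}\,\pi(dy|x,a).$$

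Then $(S,A,Q_k)\uparrow(S,A,Q)$. For $r>r_0$, let $v_{r,k}$ be the maximal $r$-subsolution of $(S,A,Q_k)$, and put

$$Z_r=\{x:v_{r,k}(x)=0\text{ for all }k\}.$$

These sets increase with $r$.

If $x\notin Z_r$, choose $k$ with $v_{r,k}(x)>0$. The function $u=Vv_{r,k}$ is bounded by $k$ and satisfies (3.2). Theorem 3.1(b) therefore applies at $x$, and in particular $J(x)\ge\log r$.

On $Z_r$, Lemma 3.5 gives

$$R(Z_r,A_{Z_r},Q)\le r.\tag{4.3}$$

By Lemmas 3.6 and 3.7, some $f_r\in\mathbf F$ keeps the process in $Z_r$ and has cost at most $\log r$ there. Hence

$$\{J<\log r\}\subset Z_r\subset\{J\le\log r\}.\tag{4.4}$$

Note that $\log r_0<\rho^*\le J\le\log M$ by A.2.

Next we count the values of $J$. Let $r_0<r<r'$, and suppose that $\nu(Z_{r'}\setminus Z_r)<\eta$. Use $f_r$ on $Z_r$ and $f_{r'}$ on $Z_{r'}\setminus Z_r$. Applying Lemma 3.7 with this difference as one additional layer gives $J\le\log r$ on $Z_{r'}$. By (4.4), $J$ then takes no value in $(\log r,\log r')$.

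Surrounding distinct values of $J$ by disjoint intervals thus produces disjoint sets of $\nu$-measure at least $\eta$. So $J$ takes finitely many values $\lambda_1<\dots<\lambda_p$, with $p\le\nu(S)/\eta$.

Put $S_j=\{J\le\lambda_j\}$ and $S_0=\emptyset$. By (4.4), $S_j=Z_r$ for all $r$ slightly larger than $e^{\lambda_j}$. In particular $S_j$ is Borel. The submodel in (4.3) is the same for all these $r$, so

$$R(S_j,A_{S_j},Q)\le e^{\lambda_j}.$$

By Lemma 3.6, its restriction to $S_j\setminus S_{j-1}$ has an $e^{\lambda_j}$-stratification.

Concatenate these stratifications in the order $j=1,\dots,p$. Set $\rho_i=\lambda_j$ on the layers of $S_j\setminus S_{j-1}$, and put $W=\log(Vw)$. The kernels $Q$ and $\pi$ have the same null sets, so (3.5) shows that $A_i(x)\ne\emptyset$ and that (4.1) holds. This proves (a).

A minimizing selector $f^*$ exists by Lemma A.2. Apply Lemma 3.7 to the layers $H_1,\dots,H_i$ with $r=e^{\rho_i}$. This gives (4.2) on $H_i$, and hence $J(x,f^*)=J(x)$ everywhere. This proves (b).

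Finally, fix $x$. By (4.2) and Theorem 3.1(a), for every $\varepsilon>0$ there is a constant $b'$ such that

$$G_n(x,f^*,\xi)\le\log E_x^{f^*}e^{C_n}\le n(J(x)+\varepsilon)+b'$$

for all $n$ and all admissible $\xi$.

Conversely, let $r_0<r<e^{J(x)}$. Then $x\notin Z_r$ by (4.4). Theorem 3.1(b) gives a constant $b$ and a stationary strategy $\xi$, admissible against every $\delta$, such that both $\log E_x^\delta e^{C_n}$ and $G_n(x,\delta,\xi)$ are at least $n\log r-b$.

These bounds are uniform in the opponent's strategy. By (3.1) they imply

$$\log r-(1-\beta)b\le(1-\beta)V_\beta(x)\le J(x)+\varepsilon+(1-\beta)b'.$$

Let $n\to\infty$ or $\beta\uparrow1$, and then let $\varepsilon\downarrow0$ and $r\uparrow e^{J(x)}$. All the assertions of (c) follow. □

**Remark 4.2.** By (c), $f^*$ is also optimal when the cost is defined with a limit inferior. If $S$ is denumerable and every $f\in\mathbf F$ is irreducible, the construction gives $l=1$ and equality in (4.1). Indeed, no nonempty proper subset is then closed under a stationary policy. Thus $J$ is constant, $R(S,A,Q)=e^J$, and $Z=E=\emptyset$ in the proof of Lemma 3.6.

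For $S=\{0,1,\dots\}$, the hypotheses of [HM] are compactness and continuity, the existence of $\bar f\in\mathbf F$ with finite constant cost $\rho$, and $\liminf_{x\to\infty}\min_ac(x,a)>\rho$. Both examples below satisfy them.

**Example 4.3.** Fix $b>0$, and allow the actions $0$ and $1$ in every state. State $0$ is absorbing, with $c(0,0)=0$ and $c(0,1)=b$. For $x\ge1$ let

$$c(x,a)=b+\log x,\qquad\pi(x|x,0)=\frac{e^{b/x-b}}{x},\qquad\pi(x+1|x,1)=\frac1x,$$

and send the remaining probability to state $0$.

Staying at $x$ has weight $e^c\pi=e^{b/x}$, and moving to $x+1$ has weight $e^b$. The jump to $0$ has weight at most $e^bx$. Hence $\bar f\equiv1$ has cost $b$ from every state.

Moving to $y\ge x$ and using action $0$ thereafter, as well as at state $0$, costs $b/y$. Thus $J\equiv0$. From $x\ge1$, however, a policy in $\mathbf F$ either moves on forever or stays at some first state $y$. Its cost is at least $b$ or $b/y$, respectively. Therefore *no policy in $\mathbf F$ is optimal from any $x\ge1$*.

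Conditions A.2(a) and (b) hold here with $V(x)=x+N$ for any $N\ge1$, $\nu$ the unit mass at $0$, $\eta=1$, $m=1$ and $\kappa=e^b(1+1/N)$. This $\kappa$ can be arbitrarily close to $1=e^{m\rho^*}$. So the bound on $\kappa$ in A.2 cannot be relaxed by any factor greater than one.

**Example 4.4.** State $0$ is absorbing, with a choice of cost $0$ or $1$. In state $1$ the controller may wait at cost $1$, or jump at no cost to $y\ge2$ with probability proportional to $e^{-y/2}$. From $y\ge2$ the process goes to $0$ at cost $y$. The policy that pays $1$ in states $0$ and $1$ has constant cost $1$.

Any policy that jumps with positive probability has infinite exponential cost, so $J(1)=1$. In the game, an admissible opponent gives the jump a law of finite relative entropy. By Lemma A.1 with $h(y)=y/4$, this law has finite mean. Jumping at once and paying nothing in state $0$ therefore has finite expected total cost. Thus $\Lambda^*(1)=0<J(1)$, and the inequality between the two values in [HM] can be strict.

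## Appendix

The first lemma is the standard entropy inequality. For it and for the chain rule used in Theorem 3.1, see [DE].

**Lemma A.1.** *If $\mu,\mu'$ are probability measures on a Borel space and $h\ge0$ is Borel, then*

$$\int h\,d\mu\le I(\mu\|\mu')+\log\int e^h\,d\mu'.$$

**Lemma A.2.** *Let $T$ be the operator of a submodel $\mathcal M$.*

(a) *For Borel $u:D\to[0,\infty]$, the function $Tu$ is Borel, and $Tu=q_gu$ for some Borel selector $g$.*

(b) *If bounded functions $u_k\ge0$ decrease to $u$, then $Tu_k\downarrow Tu$.*

(c) *If $\mathcal M_k\uparrow\mathcal M$, with operators $T_k$, and $0\le u_k\uparrow u$, then $T_ku_k\uparrow Tu$.*

*Proof.* A Borel function on a Borel set with compact sections, l.s.c. on each section, has a Borel minimizing selector [BrP, Corollary 1]. This gives (a). Part (b) follows from dominated convergence and the interchange of two infima.

For (c), extend $a\mapsto\int u_k\,dq_k(\cdot|x,a)$ by $+\infty$ outside $A_k(x)$. These are increasing l.s.c. functions on the compact set $A(x)$. Their minima therefore converge to the minimum of their limit, which is $Tu(x)$. □

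## References

[AC] Alanís-Durán A, Cavazos-Cadena R (2012) An optimality system for finite average Markov decision chains under risk-aversion. Kybernetika 48:83–104

[B] Bather J (1973) Optimal decision procedures for finite Markov chains. Part I: Examples. Adv Appl Probab 5:328–339

[BB] Biswas A, Borkar VS (2023) Ergodic risk-sensitive control: a survey. arXiv:2301.00224

[BM] Borkar VS, Meyn SP (2002) Risk-sensitive optimal control for Markov decision processes with monotone cost. Math Oper Res 27:192–209

[BP] Biswas A, Pradhan S (2022) Ergodic risk-sensitive control of Markov processes on countable state space revisited. ESAIM Control Optim Calc Var 28, Paper 26

[BrP] Brown LD, Purves R (1973) Measurable selections of extrema. Ann Statist 1:902–912

[C] Cavazos-Cadena R (2018) Characterization of the optimal risk-sensitive average cost in denumerable Markov decision chains. Math Oper Res 43:1025–1050

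[CH1] Cavazos-Cadena R, Hernández-Hernández D (2005) A characterization of the optimal risk-sensitive average cost in finite controlled Markov chains. Ann Appl Probab 15:175–212

[CH2] Cavazos-Cadena R, Hernández-Hernández D (2011) Discounted approximations for risk-sensitive average criteria in Markov decision chains with finite state space. Math Oper Res 36:133–146

[CS] Cavazos-Cadena R, Salem-Silva F (2010) The discounted method and equivalence of average criteria for risk-sensitive Markov decision processes on Borel spaces. Appl Math Optim 61:167–190

[CW] Chen X, Wei Q (2023) Risk-sensitive average optimality for discrete-time Markov decision processes. SIAM J Control Optim 61:72–104

[D] Doob JL (1953) Stochastic Processes. Wiley, New York

[DE] Dupuis P, Ellis RS (1997) A Weak Convergence Approach to the Theory of Large Deviations. Wiley, New York

[DS1] Di Masi GB, Stettner Ł (1999) Risk-sensitive control of discrete-time Markov processes with infinite horizon. SIAM J Control Optim 38:61–78

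[DS2] Di Masi GB, Stettner Ł (2007) Infinite horizon risk sensitive control of discrete time Markov processes under minorization property. SIAM J Control Optim 46:231–252

[He] Hennion H (2007) Quasi-compactness and absolutely continuous kernels. Probab Theory Related Fields 139:451–471

[HM] Hernández-Hernández D, Marcus SI (1999) Existence of risk-sensitive optimal stationary policies for controlled Markov processes. Appl Math Optim 40:273–285

[J] Jaśkiewicz A (2007) Average optimality for risk-sensitive control with general state space. Ann Appl Probab 17:654–675

[N] Nussbaum RD (1981) Eigenvectors of nonlinear positive operators and the linear Krein–Rutman theorem. Lecture Notes in Mathematics 886. Springer-Verlag, Berlin, pp 309–330

[RW] Rothblum UG, Whittle P (1982) Growth optimality for branching Markov decision chains. Math Oper Res 7:582–601

[S] Sladký K (1980) Bounds on discrete dynamic programming recursions I. Kybernetika 16:526–547

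[W] Wu L (2004) Essential spectral radius for Markov semigroups (I): discrete time case. Probab Theory Related Fields 128:255–321

[Z] Zijm WHM (1984) Generalized eigenvectors and sets of nonnegative matrices. Linear Algebra Appl 59:91–113
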